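# On the weak edges of global minimizers of the ℓ₀ gradient regularized model: a Kraft-type inequality in the plane and a sharp logarithm in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the isotropic ℓ₀ gradient model with box constraints on $N$ pixels, with fidelity parameter $\alpha$ and operator $A$, and put $\beta=\alpha\|A\|_2^2$. Apart from edges that span the whole box, each nonzero gradient of a global minimizer is known to be at least a constant times $(\beta N)^{-1/2}$. We study how small these gradients can be simultaneously, through the sum $\mathcal W$ of their inverse squared norms. Firstly, in two dimensions $\mathcal W\le 13\beta N$. Conversely, for denoising in the box $[0,1]$ with $\alpha>128$, every list of sufficiently small magnitudes with inverse square sum at most $(1-\varepsilon)\beta N$ is the list of weak edges of some unique minimizer. Secondly, in two and three dimensions $\mathcal W\le\beta N(\frac12H+2)$, where $H$ is the entropy of the gray level histogram, and $\mathcal W\le\beta N(\frac16\log N+83)$. Finally, we construct three-dimensional denoising problems which show that the constants $\frac12$ and $\frac16$ are both best possible. In particular, the planar inequality fails for volumes.

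Keywords: image restoration, ℓ₀ gradient regularization, box constraints, global minimizer, lower bound theory, entropy

## 1. Introduction

In image restoration one observes $f=A\underline u+\text{noise}$ and seeks the image $\underline u$. Here $\underline u\in\mathbf R^N$ is defined on a grid of $N=n^d$ pixels, $d\in\{2,3\}$, and $A\in\mathbf R^{M\times N}$ is a nonzero matrix. This paper concerns the global minimizers, or solutions, of

$$
(\mathrm P)\qquad \min_{u\in X}\ \mathcal F(u)=\frac\alpha2\|Au-f\|^2+\mathcal R(\nabla u),\qquad X=\{u\in\mathbf R^N:\ \underline b\le u[i]\le\bar b\ \ \forall i\}.
$$

In this model $\alpha>0$, the bounds $\underline b<\bar b$ may be infinite, and $\mathcal R(\nabla u)$ counts the pixels at which the forward difference gradient is nonzero. Penalties of this kind are used in image smoothing [12] and in piecewise constant reconstruction, including that of volumes [9]. Throughout, $\beta:=\alpha\|A\|_2^2$.

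The sharp edges produced by nonconvex regularization are usually explained by a lower bound on the nonzero gradients. Such bounds were proved by Nikolova [7] for anisotropic models, by Chen, Ng and Zhang [1] under box constraints, and by Zeng and Wu [13, 14] for isotropic models. See [11] for other fidelity terms and [8] for sparse signals. For (P) with $d=2$, Feng, Wu and Zeng [4, theorem 4.1] showed that every nonzero gradient of a solution $\bar u$ satisfies

$$
\|(\nabla\bar u)[i]\|\ge\min\Big\{\frac{\sqrt5-1}{2\sqrt{\beta N}},\ \frac{\bar b-\underline b}{\sqrt2}\Big\}.\tag{1}
$$

These results treat one gradient at a time. Thus (1) does not exclude that a fixed fraction of all pixels carry gradients of order $N^{-1/2}$. To see how far it can be improved, we ask which *lists* of small gradients can occur, and study

$$
\mathcal W(\bar u):=\sum_{i\in\sigma^\circ}\frac1{\|(\nabla\bar u)[i]\|^2}.\tag{2}
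$$

The set $\sigma^\circ$ consists of all pixels with nonzero gradient, except those whose difference stencil contains both the values $\underline b$ and $\bar b$. The exception is necessary. For $A=I$, data far outside the box can force a checkerboard of these two values, however small $\alpha$ is.

A threshold of order $(\beta N)^{-1/2}$, applied to each term, gives only $\mathcal W=O(\beta N^2)$. Our contributions are the following.

- For $d=2$, we prove $\mathcal W\le13\beta N$ (theorem 3.5). The order of bound that (1) gives for one term therefore holds for the whole sum.
- We prove a converse for $d=2$, $A=I$, $\alpha>128$ and the box $[0,1]$. Any sufficiently small numbers $\gamma_j$ with $\sum_j\gamma_j^{-2}\le(1-\varepsilon)\beta N$ are exactly the nonzero gradient norms below $1/2$ of some unique solution (theorem 4.3). Up to an absolute factor, weak edges are thus characterized by a single inequality, as codeword lengths are by Kraft's inequality [3].
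- For $d\in\{2,3\}$, we prove $\mathcal W\le\beta N(\frac12H+2)$, where $H$ is the entropy of the histogram of $\bar u$, and $\mathcal W\le\beta N(\frac16\log N+83)$ (theorems 3.7 and 3.8).
- For $d=3$, both leading constants are optimal (theorem 4.5). In particular, if $A=I$, $\alpha>128$ and the box contains $[0,1]$, then the supremum of $\mathcal W$ over all data and solutions is
$$
\big(\tfrac16+o(1)\big)\,\alpha N\log N .
$$

We know of no earlier estimate of the sum (2) with the correct order. Several of our tools have precedents. The block partition is from [4]. Merging regions, together with Euler's formula, was used for the piecewise constant Mumford–Shah model by Koepfler, Lopez and Morel [6]. Lemma 3.4 is a weighted variant of an estimate of Chiba and Nishizeki [2]. The entropy bound combines Wilson's layered multishift coupling [10], which is a randomly shifted quantizer with Gaussian error, with an identity of Guo, Shamai and Verdú [5].

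Section 2 fixes the notation. Section 3 proves the inequalities, and section 4 constructs the images that show their optimality. Section 5 contains the conclusions.

## 2. Notations

The pixels form the set $\Omega=\{0,\dots,n-1\}^d$, and $e_1,\dots,e_d$ are the unit vectors. The $k$th entry of $(\nabla u)[i]$ is $u[i+e_k]-u[i]$ if $i+e_k\in\Omega$, and $0$ otherwise. The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $t_+=\max\{t,0\}$.

The *stencil* with *anchor* $i$ is $\mathbb B_i=\{i,i+e_1,\dots,i+e_d\}\cap\Omega$. We write

$$
\sigma(\nabla u)=\{i: u\text{ is not constant on }\mathbb B_i\},\qquad \rho_i=\max_{\mathbb B_i}u-\min_{\mathbb B_i}u .
$$

Then $\mathcal R(\nabla u)=\sharp\sigma(\nabla u)$. Since $(a-b)^2\le2(a^2+b^2)$,

$$
\rho_i^2\le2\|(\nabla u)[i]\|^2.\tag{3}
$$

**Definition 2.1.** Let $u\in X$.

(a) A pixel is *active* if its value is $\underline b$ or $\bar b$, and *free* otherwise.

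(b) The set $\sigma^\circ\subseteq\sigma(\nabla u)$ is the disjoint union of $\sigma^{\rm f}$, $\sigma^-$ and $\sigma^+$. For $i\in\sigma^{\rm f}$, all pixels of $\mathbb B_i$ are free. For $i\in\sigma^-$, the value $\underline b$ occurs on $\mathbb B_i$ and $\bar b$ does not. For $i\in\sigma^+$, the roles of the bounds are exchanged.

(c) The *blocks* of $u$ form the finest partition of $\Omega$ in which each $\mathbb B_i$ with $i\notin\sigma(\nabla u)$ lies in one part. The image $u$ is constant on each block.

(d) The *histogram entropy* is $H(u)=-\sum_xp_x\log p_x$, where $p_x$ is the fraction of pixels with value $x$.

Let $\xi$ be a real random variable with finitely many values and entropy $H(\xi)$, and let $Z$ be an independent standard Gaussian. For $s>0$, put $Y_s=\xi+Z/\sqrt s$. We denote by $I_\xi(s)$ the mutual information of $\xi$ and $Y_s$, and set

$$
\operatorname{mmse}_\xi(s)=\mathbb E\big(\xi-\mathbb E[\xi\mid Y_s]\big)^2 .
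$$

We have $0\le I_\xi(s)\le H(\xi)$. Using $Y_s$ itself as an estimator gives $\operatorname{mmse}_\xi(s)\le1/s$.

**Proposition 2.2 ([5], theorem 1 and equation (47)).** *For every $s>0$,*

$$
I_\xi(s)=\frac12\int_0^s\operatorname{mmse}_\xi(t)\,dt .
$$

## 3. Joint lower bounds for the nonzero gradients

In this section $A$, $f$, $\alpha$ and the box are arbitrary, and $\bar u$ solves (P). Blocks, $\rho_i$ and the sets in definition 2.1 refer to $\bar u$.

### 3.1. Merging blocks

**Lemma 3.1.** *Let $v\in X$ be constant on every block and equal to $\bar u$ at the active pixels. Then*

$$
\sharp\{i\in\sigma(\nabla\bar u): v\text{ is constant on }\mathbb B_i\}\le\frac\beta2\|v-\bar u\|^2.
$$

**Proof.** Put $z=v-\bar u$. For small $t$ of either sign, $\bar u+tz$ is feasible and constant on blocks, so its regularization term is at most $\mathcal R(\nabla\bar u)$. Optimality of $\bar u$ therefore gives $\langle A\bar u-f,Az\rangle=0$. Hence

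$$
0\le\mathcal F(v)-\mathcal F(\bar u)=\frac\alpha2\|Az\|^2-\big(\mathcal R(\nabla\bar u)-\mathcal R(\nabla v)\big).
$$

The claim follows because $\sigma(\nabla v)\subseteq\sigma(\nabla\bar u)$. □

**Proposition 3.2.** *We have $\sum_{i\in\sigma^-}\|(\nabla\bar u)[i]\|^{-2}\le\beta N$, and the same holds for $\sigma^+$.*

**Proof.** We may assume that $\underline b$ is finite. For $h>0$, replace all free values in $(\underline b,\underline b+h]$ by $\underline b$. Lemma 3.1 gives

$$
\sharp\{i\in\sigma^-:\rho_i\le h\}\le\frac\beta2\sum_{j:\ 0<\bar u[j]-\underline b\le h}(\bar u[j]-\underline b)^2.
$$

Multiply by $2h^{-3}$ and integrate over $h>0$. This yields $\sum_{\sigma^-}\rho_i^{-2}\le\beta N/2$, and (3) completes the proof. The case of $\sigma^+$ is symmetric. □

**Corollary 3.3.** *In (1), the constant $(\sqrt5-1)/2$ can be replaced by $1$.*

**Proof.** Proposition 3.2 covers $\sigma^\pm$, and (3) covers the stencils containing both bounds. For $i\in\sigma^{\rm f}$, move all blocks meeting $\mathbb B_i$ to the midpoint of the range of $\bar u$ on $\mathbb B_i$. Lemma 3.1 and (3) give $1\le\beta N\rho_i^2/8\le\beta N\|(\nabla\bar u)[i]\|^2/4$. □

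### 3.2. The Kraft-type inequality in the plane

A set of two or three blocks is called *adjacent* if some stencil meets all of them.

**Lemma 3.4.** *Let $d=2$. The sum of $\min_{\tau\in T}\sharp\tau$ is at most $3N$ over all adjacent pairs $T$, and at most $2N$ over all adjacent triples $T$.*

**Proof.** The incidence graph of pixels and stencils is planar: draw the stencil $\mathbb B_i$ at $i+(\frac13,\frac13)$. Each block, together with the constant stencils inside it, spans a connected subgraph. Contracting these subgraphs gives a planar bipartite graph of blocks and nonconstant stencils, in which each stencil has at most three neighbors.

Keep any $p$ blocks and delete the others. Replacing each stencil vertex by the complete graph on its neighbors preserves planarity. Hence these blocks form at most $3p$ adjacent pairs. If they form $q$ adjacent triples, keep one stencil vertex for each triple. This gives a simple planar bipartite graph with $p+q$ vertices and $3q$ edges. Thus $3q\le2(p+q)$, that is, $q\le2p$.

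Apply both bounds to the $p_k$ blocks with at least $k$ pixels, and sum over $k\ge1$. Since $\sum_kp_k=N$, the lemma follows. □

**Theorem 3.5.** *If $d=2$, then $\mathcal W(\bar u)\le13\beta N$. If in addition $\bar u$ has no active pixel, then $\mathcal W(\bar u)\le5\beta N$.*

**Proof.** We proceed in three steps.

*Step 1: sort the stencils by type.* By a *class* we mean a free block, the set of all pixels with value $\underline b$, or the set of all pixels with value $\bar b$. Order the classes with the active ones first, followed by the free blocks in order of nonincreasing size. Class $s$ has $n_s$ pixels and value $x_s$.

The *type* of $i\in\sigma^\circ$ is the set $T$ of classes that meet $\mathbb B_i$. It has two or three elements, and only the first can be active. Let $m_T$ be the number of stencils of type $T$, and $\rho_T$ their common value of $\rho_i$. Let $\nu_T$ be the size of the third class of $T$, with $\nu_T=0$ if there is none.

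*Step 2: treat together all types with the same first two classes.* Let $\mathcal T_{st}$ be a nonempty family consisting of all types whose first two classes are $s<t$. Put

$$
\mathcal T^+=\{T\in\mathcal T_{st}: m_T>\tfrac\beta2\nu_T\rho_T^2\}.
$$

Give the value $x_s$ to class $t$ and to the third classes of all $T\in\mathcal T^+$. Only free blocks move, and every stencil with type in $\mathcal T^+$ becomes constant. By lemma 3.1,

$$
\sum_{T\in\mathcal T^+}\Big(m_T-\frac\beta2\nu_T\rho_T^2\Big)\le\frac\beta2n_t(x_s-x_t)^2.
$$

If $\mathcal T^+\ne\emptyset$, this forces $x_s\ne x_t$. Moreover, $\rho_T\ge|x_s-x_t|$ for every $T\in\mathcal T_{st}$. The types outside $\mathcal T^+$ contribute nonpositive terms to the following sum, so in every case

$$
\sum_{T\in\mathcal T_{st}}\Big(\frac{m_T}{\rho_T^2}-\frac\beta2\nu_T\Big)\le\frac\beta2n_t.\tag{4}
$$

*Step 3: sum over the pairs.* By (3) and (4),

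$$
\mathcal W(\bar u)\le\beta\Big(\sum_{(s,t):\,\mathcal T_{st}\neq\emptyset}n_t+\sum_T\nu_T\Big).
$$

By lemma 3.4, the terms with a free first class contribute at most $3N+2N$ to the bracket. Each of the two active classes contributes at most $N$ to the first sum. It contributes at most $3N$ to the second sum, because the other two classes of a triple form an adjacent pair of blocks. The total is at most $13N$. □

### 3.3. The entropy inequality

Divide $\mathbf R$ into half-open intervals of length $h$, with a uniformly random shift independent of $\xi$. Let $Y$ be the center of the interval containing $\xi$, and put

$$
q_\xi(h)=\mathbb E\big(\xi-\mathbb E[\xi\mid Y]\big)^2 .
$$

The error $Y-\xi$ is uniform on $[-h/2,h/2]$ and independent of $\xi$. Hence $q_\xi(h)\le h^2/12$.

Since $Y$ determines the shift, $\mathbb E[\xi\mid Y]$ is the mean of $\xi$ on the interval in question. Suppose that $\xi$ is the value of $\bar u$ at a uniformly chosen pixel of a set $V$. Replace each value on $V$ by the mean over the pixels of $V$ whose values lie in the same interval. The expected squared norm of this change is then $\sharp V\cdot q_\xi(h)$.

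**Lemma 3.6.** *Let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbf R^3$, and let $h_s=2\chi/\sqrt s$. Then, for $\rho>0$,*

$$
\mathbb E\,q_\xi(h_s)\le\operatorname{mmse}_\xi(s),\qquad
\int_0^\infty\mathbb E\Big(1-\frac\rho{h_s}\Big)_+ds=\frac4{\rho^2},\qquad
\mathbb E\,h_s^4=\frac{240}{s^2}.
$$

**Proof.** A coordinate of a uniform point on the unit sphere of $\mathbf R^3$ is uniform on $[-1,1]$. Hence $\chi$ times an independent uniform variable on $[-1,1]$ is standard Gaussian. With the random length $h_s$, the pair $(\xi,Y)$ therefore has the law of $(\xi,Y_s)$. Conditioning on $\chi$ as well as on $Y$ cannot increase the mean square error, which proves the first claim.

For fixed $\chi$, we have $\int_0^\infty(1-\rho\sqrt s/(2\chi))_+ds=4\chi^2/(3\rho^2)$. The other claims follow from $\mathbb E\chi^2=3$ and $\mathbb E\chi^4=15$. □

**Theorem 3.7.** *For $d\in\{2,3\}$, we have $\mathcal W(\bar u)\le\beta N\big(\frac12H(\bar u)+2\big)$.*

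**Proof.** Define $\Phi(s)=\sum_{i\in\sigma^{\rm f}}\mathbb E(1-\rho_i/h_s)_+$. By (3), proposition 3.2 and lemma 3.6,

$$
\mathcal W(\bar u)\le2\beta N+\frac12\int_0^\infty\Phi(s)\,ds.\tag{5}
$$

We may assume that the number $N_0$ of free pixels is positive. Let $\xi$ be the value at a uniformly chosen free pixel, and replace the free values by their interval means as above. For $i\in\sigma^{\rm f}$, all values on $\mathbb B_i$ lie in one interval with probability $(1-\rho_i/h)_+$. Taking expectations in lemma 3.1 gives

$$
\sum_{i\in\sigma^{\rm f}}\Big(1-\frac{\rho_i}h\Big)_+\le\frac\beta2N_0\,q_\xi(h).\tag{6}
$$

By lemma 3.6,

$$
\Phi(s)\le\frac\beta2N_0\operatorname{mmse}_\xi(s).\tag{7}
$$

Proposition 2.2 now gives $\int_0^\infty\Phi\le\beta N_0H(\xi)\le\beta NH(\bar u)$. Insert this into (5). □

### 3.4. The logarithmic bound

The estimate $H\le\log N$ in theorem 3.7 gives the leading term $\frac12\beta N\log N$. The optimal term is three times smaller, because a gray level with few pixels matters only over a short range of scales.

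**Theorem 3.8.** *For $d\in\{2,3\}$, we have $\mathcal W(\bar u)\le\beta N\big(\frac16\log N+83\big)$.*

**Proof.** We keep the notation of the previous proof. Call a free gray level, and its pixels, *heavy* if it has at least $N^{2/3}$ pixels, and *light* otherwise. Let $N_1$ and $N_2$ be the numbers of heavy and light pixels. Let $\xi_1$ and $\xi_2$ be $\xi$ conditioned on being heavy and light, respectively. Terms belonging to an empty group are omitted. There are at most $N^{1/3}$ heavy levels, so

$$
H(\xi_1)\le\tfrac13\log N.\tag{8}
$$

Put $s_0=\beta N^{2/3}$. We split the integral in (5) at $\beta$ and $s_0$.

*Step 1: the range $s\ge s_0$.* Applying (6) with length $2h$ gives

$$
\sharp\{i\in\sigma^{\rm f}:\rho_i\le h\}\le\beta Nh^2/3 .
$$

Mark every light level that occurs on one of these stencils. A stencil has at most four pixels, so the marked levels contain at most $\frac43\beta N^{5/3}h^2$ pixels in total.

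Now take randomly shifted intervals of length $h$. In each interval, move the heavy and the marked pixels to a common value. This value is the mean of the heavy pixels in the interval if there are any, and one of the marked levels in it otherwise. Each marked pixel moves by at most $h$. Every stencil of $\sigma^{\rm f}$ whose values lie in one interval becomes constant. By lemma 3.1,

$$
\sum_{i\in\sigma^{\rm f}}\Big(1-\frac{\rho_i}h\Big)_+\le\frac\beta2\Big(N_1q_{\xi_1}(h)+\frac43\beta N^{5/3}h^4\Big).
$$

Lemma 3.6 gives $\Phi(s)\le\frac\beta2N_1\operatorname{mmse}_{\xi_1}(s)+160\beta^2N^{5/3}s^{-2}$. By proposition 2.2,

$$
\int_{s_0}^\infty\Phi\le\beta N_1\big(H(\xi_1)-I_{\xi_1}(s_0)\big)+160\beta N.\tag{9}
$$

*Step 2: the range $\beta\le s\le s_0$.* Whether $\xi$ is heavy is a binary function of $\xi$. The chain rule for mutual information therefore gives

$$
0\le N_0I_\xi(s)-N_1I_{\xi_1}(s)-N_2I_{\xi_2}(s)\le N\log2 .
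$$

Since $\operatorname{mmse}_{\xi_2}(s)\le1/s$, we also have $I_{\xi_2}(s_0)-I_{\xi_2}(\beta)\le\frac13\log N$. Hence, by (7),

$$
\int_\beta^{s_0}\Phi\le\beta N_0\big(I_\xi(s_0)-I_\xi(\beta)\big)\le\beta\Big(N\log2+N_1I_{\xi_1}(s_0)+\frac{N_2}3\log N\Big).\tag{10}
$$

*Step 3: conclusion.* As $\Phi\le N$, the range $s\le\beta$ contributes at most $\beta N$. The terms with $I_{\xi_1}(s_0)$ cancel when (9) and (10) are added. With (8), we obtain $\int_0^\infty\Phi\le\beta N(\frac13\log N+162)$, and (5) gives the theorem. □

## 4. Optimality of the bounds

Throughout this section,

$$
A=I,\qquad\alpha>128,\qquad\underline b\le0,\qquad\bar b\ge1.\tag{11}
$$

Thus $\beta=\alpha$. Problem (P) has a solution, because $\mathcal F$ is lower semicontinuous and coercive. We construct a candidate $\bar u$ and show that every solution equals it.

### 4.1. Walls, wires and contacts

Each pixel of a candidate $\bar u$ is either a *wall* pixel, with value $1$, or a *foreground* pixel, with value in $[0,\frac12]$. A stencil is *inner* if all its pixels are in the foreground, and *mixed* if it contains both kinds. On a mixed stencil, the gradient of $\bar u$ has norm at least $\frac12$. Let $\mathcal R_{\rm in}(u)$ be the number of inner stencils on which $u$ is not constant.

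The data satisfy $f[j]=\bar u[j]$, except that we allow $f[j]<0$ when $\bar u[j]=\underline b=0$. For every $t$ in the box, we then have

$$
\Delta_j(t):=(t-f[j])^2-(\bar u[j]-f[j])^2\ge(t-\bar u[j])^2 .
$$

**Lemma 4.1.** *Every solution $u$ of (P) satisfies*

$$
\frac\alpha2\sum_j\Delta_j(u[j])+\mathcal R_{\rm in}(u)\le\mathcal R_{\rm in}(\bar u).
$$

**Proof.** Resetting $u[j]$ to $\bar u[j]$ affects at most four stencils. Hence $\frac\alpha2\Delta_j(u[j])\le4$, and so $|u[j]-\bar u[j]|<\frac14$ for all $j$. It follows that $u$, like $\bar u$, is nonconstant on every mixed stencil. Since $\bar u$ is constant on stencils consisting of wall pixels, the claim follows from $\mathcal F(u)\le\mathcal F(\bar u)$. □

We say that a set $S$ of anchors *covers* the pixels $\bigcup_{i\in S}\mathbb B_i$. The following device joins two gray levels through a single stencil at which (3) is an equality.

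Fix directions $k\ne l$ and a pixel $c$, and write $(a,b)$ for $c+ae_k+be_l$. Take a segment of anchors $(a,0)$ that extends beyond $a=\pm3$. Replace its part $|a|\le3$ by the zigzag

$$
\{(-3,b):0\le b\le3\}\ \cup\ \{(a,-a):|a|\le3\}\ \cup\ \{(3,b):-3\le b\le0\}.
$$

These anchors, with the pixels they cover, form a *wire* with *contact* $c$. Our wires stay away from the boundary of $\Omega$. Given end values $x\ne x'$, define $\bar u$ on the covered pixels as follows, where $a$ is the $k$th coordinate relative to $c$:

- the value is $x$ where $a\le-1$, and also at $c+e_l$;
- the value is $x'$ where $a\ge1$;
- the value is $(x+x')/2$ at the remaining pixels, namely $c$ and, if $d=3$, its forward neighbor in the third direction.

**Lemma 4.2.** *(a) If $u$ is constant on each stencil anchored on a wire, then it is constant on all pixels of the wire.*

*(b) Among the stencils contained in the pixels of a wire, $\bar u$ is nonconstant only on $\mathbb B_c$. Moreover, $\|(\nabla\bar u)[c]\|=|x-x'|/\sqrt2$.*

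**Proof.** Consecutive anchors have intersecting stencils, which gives (a).

For (b), the anchor of a nonconstant stencil must have $a\in\{-1,0\}$, so all its pixels have $|a|\le1$. The wire pixels in this range come from the diagonal part of the zigzag. Their coordinate sums relative to $c$ are $0$ or $1$, and the sum $0$ occurs only at the anchors $(a,-a)$. The anchor of any stencil has a smaller coordinate sum than its other pixels. It must therefore be $(-1,1)$ or $c$. On the first of these stencils, $\bar u$ equals $x$. At $c$, the two nonzero differences are $\pm(x'-x)/2$. □

In both constructions below, the foreground is a union of wires and of *bodies*, on each of which $\bar u$ is constant. Every wire joins two bodies and has their values as its end values. The following separation property will hold.

**(S)** No stencil meets two bodies or two wires. If a stencil meets a body, then all its foreground pixels have the value of that body.

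Under (S), an inner stencil is either constant or contained in one wire. By lemma 4.2, the nonconstant inner stencils are exactly those at the contacts.

### 4.2. Prescribed gradients in the plane

**Theorem 4.3.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $d=2$, assume (11), and let $\gamma_1,\dots,\gamma_p\in(0,\eta/\sqrt\alpha\,]$, $p\ge1$. Suppose that*

*(a) $\underline b=0$ and $\sum_j\gamma_j^{-2}\le(1-\varepsilon)\alpha N$, or*

*(b) $\sum_j\gamma_j^{-2}\le\frac14(1-\varepsilon)\alpha N$.*

*Then there are data $f$ for which (P) has a unique solution, and its gradient norms in $(0,\frac12)$ are exactly $\gamma_1,\dots,\gamma_p$, counted with multiplicity. In case (b), one can take $f\in[0,1]^N$.*

**Proof.** Choose an integer $w\ge40$ such that $V_0:=(w-19)^2>(1-\varepsilon)w^2$. Then choose $\eta\in(0,1/w)$ such that

$$
\frac{1-\varepsilon}{V_0}+2\eta^2\le\Big(\frac1w-\eta\Big)^2.\tag{12}
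$$

*Step 1: construct the image.* Divide a square part of $\Omega$ into $\lfloor n/w\rfloor^2$ cells of side $w$. Order them row by row in alternating directions, so that consecutive cells share a side. The *core* of a cell consists of the $V_0$ anchors with local coordinates in $[10,w-10]^2$.

For each $j$, reserve two successive runs of cells.

- In case (a), the first run has one cell and the second has $k_j=\lfloor1/(\alpha\gamma_j^2V_0)\rfloor+1$ cells.
- In case (b), both runs have $k_j=\lfloor2/(\alpha\gamma_j^2V_0)\rfloor+1$ cells.

The hypotheses imply $p\le\eta^2N$, and hence $1/n\le\eta$. We need at most $(1-\varepsilon)N/V_0+2p$ cells. At least $N(1/w-\eta)^2$ are available, which suffices by (12).

The body of a run is covered by its cores and by the straight segments of anchors joining the centers of its consecutive cells. Here the center has local coordinates $(\lfloor w/2\rfloor,\lfloor w/2\rfloor)$. Give the first body the value $0$, and the second the value $x_j=\sqrt2\gamma_j<\frac12$.

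Join the last center of the first run to the first center of the second run by a wire. Its contact is the point where the coordinate along the segment is a multiple of $w$. The zigzag covers only pixels within $4$ of the contact in each coordinate. In those two cells, the bodies stay at least $9$ away from it in the direction of the wire. Hence (S) holds. All other pixels are walls, so the gradient norms of $\bar u$ in $(0,\frac12)$ are the $\gamma_j$.

Put $V_j=k_jV_0$. In case (b), let $f=\bar u$. In case (a), change $f$ to $-V_jx_j$ at one pixel of the $j$th first body, for each $j$.

*Step 2: show that $\bar u$ is the only solution.* Let $u$ be a solution, and let $G_j$ be the union of the $j$th pair of bodies and its wire. If $u$ is constant on every inner stencil in $G_j$, then it has a single value $t$ on $G_j$. In case (a), $t\ge0$ and

$$
\frac\alpha2\sum_{i\in G_j}\Delta_i(t)\ge\frac\alpha2\big(2V_jx_jt+V_j(t-x_j)^2\big)\ge\alpha V_j\gamma_j^2>1 .
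$$

In case (b), the same sum is at least $\frac\alpha2V_j\big(t^2+(t-x_j)^2\big)\ge\frac12\alpha V_j\gamma_j^2>1$.

Thus each $G_j$ contributes at least $1$ to the left side of the inequality in lemma 4.1, with equality only if $u=\bar u$ on $G_j$. The right side is $p$. Hence all $\Delta_i(u[i])$ vanish, and $u=\bar u$. □

In case (a), the contacts belong to $\sigma^-$. The constant in proposition 3.2 is therefore optimal. Taking $p=1$ shows that the constant $1$ in corollary 3.3 is optimal too.

### 4.3. The three-dimensional example

In the planar example, every weak edge has its own pixels to keep it from being removed. In three dimensions, the same pixels can support edges at many scales. The next lemma makes this possible.

Fix integers $m,r\ge2$, put $\Lambda=mr^2$, and define

$$
\psi(t)=\begin{cases}\min\{t^2,m^2\},&|t|\ge1/r,\\0,&|t|<1/r.\end{cases}
$$

**Lemma 4.4.** *(a) For $S\subseteq\{0,\dots,m-1\}$ and $t\in\mathbf R$,*

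$$
\sum_{a,b\in S,\ a<b}(b-a)\le2\Big(1+\frac4{r^2}\Big)\sum_{a\in S}\psi(t-a).
$$

*(b) If $\delta_k=\delta_1\Lambda^{1-k}$ with $\delta_1>0$, then for all $z\in\mathbf R$,*

$$
\sum_{k\ge1}\delta_k^2\,\psi(z/\delta_k)\le\Big(1+\frac2{r^2}\Big)z^2 .
$$

**Proof.** (a) We may assume that $S=\{a_1<\dots<a_p\}$ with $p\ge2$. Since $\psi$ is nondecreasing in the absolute value of its argument, we may also assume $t\in[0,m-1]$. Put $c_j=j-(p+1)/2$ and $Q=\sum_j(a_j-t)^2$. Then

$$
\sum_jc_j^2=\frac1p\sum_{i<j}(j-i)^2\le\frac1p\sum_{i<j}(a_j-a_i)^2\le Q .
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{i<j}(a_j-a_i)=2\sum_jc_j(a_j-t)\le2Q .
$$

The sum $\sum_j\psi(t-a_j)$ omits at most one term of $Q$, and that term is smaller than $r^{-2}$. If a term is omitted, another term is at least $\frac14$. Hence $Q\le(1+4r^{-2})\sum_j\psi(t-a_j)$.

(b) Let $z\ne0$, and let $k_0$ be the first index with $\delta_{k_0}\le r|z|$. The earlier terms vanish, and the term $k_0$ is at most $z^2$. The later terms sum to at most $m^2r^2z^2/(\Lambda^2-1)\le2z^2/r^2$. □

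**Theorem 4.5.** *Let $d=3$ and assume (11). For every $\varepsilon>0$ and all $n\ge n_0(\varepsilon)$, there is $\bar u\in[0,1]^N$ which is the unique solution of (P) with $f=\bar u$, and which satisfies*

$$
\mathcal W(\bar u)\ge\Big(\frac16-\varepsilon\Big)\alpha N\log N,\qquad
\mathcal W(\bar u)\ge\Big(\frac12-\varepsilon\Big)\alpha NH(\bar u).
$$

**Proof.** We keep $m$ and $r$ fixed and let $n\to\infty$. Let $J$ be the largest integer with $\Lambda^J\le n/\log^2n$, and put

$$
w=\Big\lfloor\frac{n-1}{\Lambda^J}\Big\rfloor,\qquad n'=w\Lambda^J,\qquad D=\frac{n'}{m^J}=wr^{2J},\qquad\mu=\sum_{0\le a<b<m}(b-a).
$$

Then $n'<n$, $n'\sim n$, $J\sim\log N/(3\log\Lambda)$ and $J/w\to0$. We assume that $w\ge20(J\mu+1)$. For $1\le k\le J$, define

$$
\ell_k=w\Lambda^{k-1},\qquad\delta_k=\frac\kappa{\ell_k},\qquad\text{where }\kappa>0,\quad\alpha D\kappa^2=4\Big(1+\frac9{r^2}\Big).\tag{13}
$$

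The proof has five steps.

*Step 1: define the slabs and the units.* The bodies are $m^J$ parallel slabs. Slab $s$, for $0\le s<m^J$, has its anchors in the layers whose first coordinate belongs to

$$
L_s=\{sD+10,\dots,(s+1)D-10\}.
$$

Write $s=\sum_{k=1}^Ja_km^{k-1}$ with digits $0\le a_k<m$. The value of the slab is

$$
x_s=\sum_{k=1}^Ja_k\delta_k .
$$

The significance of the digits is thus reversed, as in the van der Corput sequence. We have $0\le x_s\le2m\kappa/w\le\frac12$ for large $n$.

A *group of level $k$* consists of $m$ slabs whose digits agree except for $a_k$. Their values form an arithmetic progression with step $\delta_k$. The *tiles of level $k$* are the squares of side $\ell_k$ in the regular subdivision of the transverse square $\{0,\dots,n'-1\}^2$. A *unit of level $k$* is a pair of a group and a tile of that level.

For each unit and each $a<b$, we join the two slabs of its group with $a_k=a$ and $a_k=b$ by $b-a$ wires. A unit therefore has $\mu$ wires.

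*Step 2: place the wires.* In every tile of level 1, mark $J\mu$ *ports* at the local coordinates $(20j,20)$, $1\le j\le J\mu$. Reserve $\mu$ of them for each level.

A tile of level $k$ contains $\Lambda^{2(k-1)}\ge m^{k-1}$ tiles of level 1. Assign a different one of these to each string $(a_1,\dots,a_{k-1})$. A unit of level $k$ uses the $\mu$ ports of level $k$ in the small tile assigned to its string, one port for each wire.

A wire between slabs $s<t$ at port $y$ follows the anchors $(x,y)$ with $\min L_s\le x\le\max L_t$. Its contact is $((s+1)D,y)$, its zigzag lies in the directions $e_1,e_2$, and its end values are $x_s,x_t$.

Two different wires at the same port have the same level $k$ and the same digits below $k$. They belong to different groups, so their digits above $k$ differ. Their intervals $[s,t]$ of slabs are therefore disjoint.

The anchors of slab $s$ are $L_s\times P_s$, where $P_s$ is the transverse square with the following points removed:

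- the port of every wire that has slab $s$ as one of its ends;
- the $5\times5$ square centered at the port of every wire that has slab $s$ strictly between its ends.

All pixels not covered by slabs or wires are walls.

The zigzags lie in the gaps between slabs. The holes keep a passing wire at $\ell_\infty$ distance at least $2$ from the pixels of the slab. Different slabs are separated by the gaps, and different wires by the gaps or by the spacing of the ports. Near each of its end slabs, a wire has the value of that slab. Thus (S) holds, and $\mathcal R_{\rm in}(\bar u)$ is the number of wires. Moreover, the anchor sets of all slabs and wires are pairwise disjoint.

*Step 3: account for cuts in the slabs.* Let $u$ be any solution with $f=\bar u$, and put $z=u-\bar u$. A *cut* is a slab anchor at which $\nabla u\ne0$. A wire is *closed* if $\nabla u=0$ at all of its anchors. Every other wire contributes at least one nonconstant inner stencil. Lemma 4.1 therefore gives

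$$
\frac\alpha2\|z\|^2+\sharp\{\text{cuts}\}\le\sharp\{\text{closed wires}\}.\tag{14}
$$

The *territory* of a unit consists of the anchors of its $m$ slabs that lie over its tile. For each level, the territories partition the slab anchors. Call a unit *damaged* if its territory contains at least $J\mu$ cuts. Each cut lies in $J$ territories, and each unit has $\mu$ wires. Hence

$$
\sharp\{\text{wires of damaged units}\}\le\sharp\{\text{cuts}\}.\tag{15}
$$

Consider an undamaged unit of level $k$ with tile $Q$, and one of its slabs $s$. The set $P_s\cap Q$ is connected in the square lattice, because the removed points and squares are isolated and interior to $Q$. Call a layer $x\in L_s$ *clean* if $\{x\}\times(P_s\cap Q)$ contains no cut. Then $u$ is constant on the pixels covered by this set. At least $D-19-J\mu$ layers are clean.

Since $\sharp(P_s\cap Q)>J\mu$, some line $L_s\times\{y\}$ with $y\in P_s\cap Q$ contains no cut. Hence all clean layers carry the same value, which we call $v_s$. It follows that $u=v_s$ on at least $\lambda D\ell_k^2$ anchors of slab $s$ in the territory, where

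$$
\lambda=\Big(1-\frac{19+J\mu}D\Big)\Big(1-\frac{25J\mu}{w^2}\Big)\longrightarrow1 .
$$

Suppose that a wire of this unit has port $y$ and ends in slab $s$. For a clean layer $x$, the point $(x,y)-e_2$ is a slab anchor over $Q$, and its stencil contains $(x,y)$. So $u[(x,y)]=v_s$. By lemma 4.2(a), a wire of the unit between slabs $s$ and $t$ can be closed only if $v_s=v_t$.

*Step 4: show that $u=\bar u$.* In an undamaged unit of level $k$, partition the slabs according to their values $v_s$. The numbers $x_s/\delta_k$ form a progression with step $1$, so lemma 4.4(a) applies to each part. The number of closed wires of the unit is therefore at most

$$
2\Big(1+\frac4{r^2}\Big)\sum_s\psi\Big(\frac{v_s-x_s}{\delta_k}\Big)
\le\frac{2(1+4r^{-2})}{\lambda D\kappa^2}\sum_{j\in\text{territory}}\delta_k^2\,\psi\Big(\frac{z[j]}{\delta_k}\Big).
$$

Here we used $\ell_k\delta_k=\kappa$. Sum over the undamaged units of all levels, and apply lemma 4.4(b) at each pixel. Together with (13) and (15), this gives

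$$
\sharp\{\text{closed wires}\}\le\sharp\{\text{cuts}\}+\theta\,\frac\alpha2\|z\|^2,\qquad
\theta=\frac{(1+4r^{-2})(1+2r^{-2})}{\lambda(1+9r^{-2})}.
$$

The numerator of $\theta$ is at most $1+8r^{-2}$, so $\theta<1$ for large $n$. Comparison with (14) gives $z=0$.

*Step 5: evaluate $\mathcal W$ and $H$.* No contact stencil contains the value $\bar b$, so all contacts belong to $\sigma^\circ$. By lemma 4.2(b), a unit of level $k$ contributes

$$
\sum_{a<b}(b-a)\frac2{(b-a)^2\delta_k^2}=\frac2{\delta_k^2}\sum_{j=1}^{m-1}\frac{m-j}j\ge\frac{2m(\log m-1)}{\delta_k^2}
$$

to $\mathcal W(\bar u)$. There are $m^{J-1}(n'/\ell_k)^2$ units of level $k$. Summing over the levels and using (13), we obtain

$$
\mathcal W(\bar u)\ge\alpha(n')^3J\,\frac{\log m-1}{2(1+9r^{-2})}.\tag{16}
$$

The gray levels of $\bar u$ are the wall value, the $m^J$ slab values, and at most $Jm^{J+1}$ midpoints. Hence $H(\bar u)\le(1+o(1))J\log m$. For $m\ge3$, (16) now yields

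$$
\liminf_{n\to\infty}\frac{\mathcal W(\bar u)}{\alpha N\log N}\ge\frac{\log m-1}{6(1+9r^{-2})\log(mr^2)},\qquad
\liminf_{n\to\infty}\frac{\mathcal W(\bar u)}{\alpha NH(\bar u)}\ge\frac{\log m-1}{2(1+9r^{-2})\log m}.
$$

All estimates are uniform in $\alpha>128$. Choosing first $r$ and then $m$ large completes the proof. □

**Corollary 4.6.** *Let $d=3$ and assume (11). As $n\to\infty$, the supremum of $\mathcal W(\bar u)$ over all data $f$ and all solutions $\bar u$ is $(\frac16+o(1))\alpha N\log N$. Moreover, no inequality $\mathcal W\le\alpha N(cH+C)$ with constants $c<\frac12$ and $C$ holds for all $n$ and all solutions.*

**Proof.** The first claim combines theorems 3.8 and 4.5. For the second, take $\varepsilon<\min\{\frac16,\frac12-c\}$ in theorem 4.5. Along these examples, $\mathcal W/(\alpha N)$ tends to infinity and is at least $(\frac12-\varepsilon)H$. This contradicts the proposed inequality. □

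## 5. Conclusions and discussion

For a single gradient, the first term in the bound (1) can be improved only in its constant, whose best value is $1$. For all gradients together, the improvement is much larger and depends on the dimension. In the plane, the inverse squares share one budget of order $\beta N$, and in the denoising setting of theorem 4.3 a fixed part of this budget can be divided arbitrarily among sufficiently weak edges. In three dimensions, the worst case is $(\frac16+o(1))\beta N\log N$, and the histogram entropy controls the excess over the planar order.

We close with three comments on the scope of these results.

- We have not determined the best constant in theorem 3.5. By theorem 4.3, it lies between $1$ and $13$ with box constraints, and between $\frac14$ and $5$ without them.
- The inequalities of section 3 hold for every $A$, whereas the examples use $A=I$ and contain strong edges along the walls. Smaller bounds may hold for a particular operator or a restricted class of data.
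- The inequalities do not extend to local minimizers. For $A=I$, every $f\in X$ is a local minimizer with data $f$, and its nonzero gradients can be arbitrarily small; see also [4, section 4.1].
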